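\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\out}{\widehat p^a_{N,T}}
\newcommand{\sur}{\varepsilon_{\mathrm{sur}}(y)}

\title{Sharp Wasserstein Rates for Covariance-Aware\\ Posterior Transport in Data Assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training-free flow filters carry out a Bayesian update by integrating an ODE
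whose velocity is estimated by importance sampling. For the FREESIA filter of
Ni et al., with $N$ proposals in each of $T$ Euler steps, the known
computational error for bounded observation operators is
$O(N^{-\delta/(1+\delta)}+T^{-1})$ in Wasserstein distance. Here $\delta\le1$
and $\delta\kappa<1$, where $\kappa$ is a signal-to-noise ratio, and regularity
of the flow is assumed. We determine the optimal rate for the same algorithm.
First, we prove the bound $O(N^{-\delta}+T^{-1})$ with no assumption on the
flow. Second, we find the exact order of the worst-case error that remains as
$T\to\infty$. It is $N^{-1}$ for $\kappa<1$. For $\kappa\ge1$ it is
$N^{-1/\kappa}\exp(B\sqrt{2\log N}/\kappa)$ times an explicit power of
$\log N$, where $B$ bounds the observation residual. Absolute-arctangent
observations attain this order in every dimension. Finally, we treat unbounded
operators. The error is $O(T^{-1})$ for every $N$ under affine observations,
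$O(N^{-1}+T^{-1})$ under absolute-value observations, and
$O(N^{-\beta}+T^{-1})$, for some $\beta>0$, under any Lipschitz observation
operator.
\end{abstract}

\section{Introduction}

The analysis step of data assimilation conditions a forecast distribution on a
new observation. Ensemble Kalman methods make this step affordable in high
dimensions through Gaussian approximations \citep{evensen}. Particle filters
avoid those approximations, but their weights degenerate \citep{snyder}.
Training-free generative filters take a third route and transport a simple
source law to the posterior along a diffusion or a flow
\citep{bao,transue}.

The FREESIA filter of \citet{ni} belongs to this family. It fits a Gaussian
mixture to the forecast ensemble and follows the flow-matching ODE
\citep{lipman} of the resulting posterior. At each of $T$ Euler steps, the
velocity is estimated by self-normalized importance sampling (SNIS) from $N$
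locally linearized proposals. Theorem~3 of \citet{ni} bounds the computational
error by $O(N^{-\delta/(1+\delta)}+T^{-1})$ for bounded observation operators
and by $O(N^{-1/2}+T^{-1})$ for affine ones. It assumes a Lipschitz velocity and
a second-order local truncation error. Unbounded nonlinear operators need a
further assumption on importance-sampling moments along the numerical
trajectory. Error decompositions for related filters appear in \citet{aecsf}
and \citet{encf}. We know of no earlier improvement of the FREESIA bound and of
no lower bound for this algorithm.

Monte Carlo drifts have also been studied for the Schr\"odinger--F\"ollmer
sampler and the F\"ollmer flow \citep{huang,ding}, through the mean-square
error of the drift. The result closest to ours is that of \citet{wang}, who
obtain total-variation error $O(dT^{-1}\log T+d/N)$ for the
Schr\"odinger--F\"ollmer sampler in dimension $d$. For a single SNIS estimate,
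bias of order $N^{-1}$ under moment conditions is classical
\citep{skare,agapiou}, and \citet{deligiannidis} also give error bounds for
heavy-tailed weights. For exact velocities, Lipschitz estimates hold for
Lipschitz or H\"older perturbations of strongly convex potentials
\citep{brigati,stephanovitch}, and \citet{li} analyze the discretized
probability-flow ODE through density ratios.

These results do not determine the error of FREESIA. Its flow has no diffusion
term, and its proposal can depend discontinuously on the state. The proposal
can also have lighter tails than its target, so that the weights have infinite
variance. We show that the rate $N^{-1}$ can then fail, and we identify the
rate that replaces it.

This paper makes three contributions:
\begin{itemize}
\item For bounded observations, we raise the sampling exponent from
$\delta/(1+\delta)$ to $\delta$ and remove both assumptions on the flow.
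\item We prove a matching lower bound. It fixes the worst-case sampling error
up to a constant factor, for every dimension, residual bound, and
signal-to-noise ratio.
\item We prove convergence, at first order in $T$, for every Lipschitz
observation operator. The sampling term is $O(N^{-1})$ for absolute-value
observations and is absent for affine ones.
\end{itemize}

\noindent Section~2 sets up the analysis problem, and Section~3 recalls the
algorithm. Section~4 states the results, Section~5 applies them to the
observation models used by \citet{ni}, and Section~6 concludes. All proofs are
in Appendix~A.

\section{Problem Formulation}

This section fixes one assimilation cycle and its notation. The state
$X\in\R^d$ has forecast law $p^f$, and we observe the value $y\in\R^m$ of
\[
Y=h(X)+\eta,\qquad \eta\sim\mathcal N(0,R),\qquad R\succ0.
\]
Throughout, $h$ is Lipschitz, and $H$ is a bounded measurable matrix field that
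equals $Dh$ wherever $h$ is differentiable.

The forecast ensemble supplies means $\mu_1,\ldots,\mu_M$ and a covariance
$\Sigma^f\succ0$, which we treat as given. For $0\le\gamma<1$ and
$c_\gamma:=1-\gamma^2$, the forecast surrogate is
\[
\widetilde p^f=\frac1M\sum_{j=1}^M\mathcal N(\mu_j,c_\gamma\Sigma^f).
\]
The posterior and its surrogate are $p^a\propto p(y\mid\cdot)\,p^f$ and
$\widetilde p^a\propto p(y\mid\cdot)\,\widetilde p^f$. Their distance
$\sur:=W_1(\widetilde p^a,p^a)$ does not depend on the computational budget.

\section{The FREESIA Posterior Flow}

This section recalls the full-evidence update of \citet[Algorithm~1]{ni}.

\subsection{Posterior Flow and Gaussian-Mixture Bridge}

Let $Z_0\sim\mathcal N(0,\Sigma^f)$ and $Z_1\sim\widetilde p^a$ be independent,
and let $p_t$ be the density of $Z_t=(1-t)Z_0+tZ_1$. The ideal velocity is
\[
v_t(z)=\E[Z_1-Z_0\mid Z_t=z],\qquad 0\le t<1.
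\]
Set
\[
D_t=(1-t)^2+c_\gamma t^2,\qquad
a_t=\frac{c_\gamma(1-t)^2}{D_t},\qquad
\mu_{t,j}=\frac{(1-t)^2\mu_j+c_\gamma tz}{D_t}.
\]
The forecast bridge $\Pi=\Pi_{t,z}$ is the following law of a label $j$ and an
endpoint $x$. The label has probability proportional to
$\mathcal N(z;t\mu_j,D_t\Sigma^f)$, and given the label,
$x\sim\mathcal N(\mu_{t,j},a_t\Sigma^f)$. Let $P=P_{t,z}$ be the probability
measure proportional to $p(y\mid x)\,\Pi$. By Bayes' rule, the law of $x$ under
$P$ is that of $Z_1$ given $Z_t=z$. Writing $P[\cdot]$ for expectation under
$P$, we therefore have
\[
v_t(z)=P[u],\qquad u:=\frac{x-z}{1-t}.
\]

\subsection{Linearized Proposal and Finite Update}

The proposal $Q=Q_{t,z}$ is the probability measure proportional to
$p_{\mathrm{lin}}\,\Pi$, where
\[
p_{\mathrm{lin}}(j,x)=\mathcal N\bigl(y;\,h(\mu_{t,j})+H(\mu_{t,j})(x-\mu_{t,j}),\,R\bigr).
\]
Draw $N$ independent samples from $Q$ (this number is $N_{\mathrm{IS}}$ in
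\citealp{ni}). Let $u_s$ and $g_s$ be the values of $u$ and of
$g=p(y\mid x)/p_{\mathrm{lin}}(j,x)$ at sample $s$. With $\Delta=1/T$,
$t_n=n\Delta$, and fresh samples at every step, the update is
\begin{equation}\label{eq:update}
\widehat v_t(z)=\frac{\sum_{s=1}^Ng_su_s}{\sum_{s=1}^Ng_s},\qquad
\widehat Z_{n+1}=\widehat Z_n+\Delta\,\widehat v_{t_n}(\widehat Z_n),\qquad
\widehat Z_0=Z_0.
\end{equation}
We denote the law of $\widehat Z_T$ by $\out$.

\section{Theoretical Analysis}

This section gives upper and lower bounds for bounded observation operators and
then turns to unbounded ones. The two parameters of \citet{ni} are
\[
B_y:=\sup_x\|y-h(x)\|_{R^{-1}},\qquad
\kappa_h:=c_\gamma\sup_x\lambda_{\max}\bigl((\Sigma^f)^{1/2}H(x)^\top R^{-1}H(x)(\Sigma^f)^{1/2}\bigr).
\]
For $B,\kappa>0$, let $\mathcal H(B,\kappa)$ be the class of observation models
$(h,H,R,y)$ with $B_y\le B$ and $\kappa_h\le\kappa$. For $N\ge2$, put
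$\ell_N=\sqrt{2\log N}$, $d_*=\min\{d,m\}$, and
\begin{equation}\label{eq:rate}
\rho_N:=
\begin{cases}
N^{-1},&\kappa<1,\\[2pt]
N^{-1}\,e^{B\ell_N}\,\ell_N^{(d_*-1)/2},&\kappa=1,\\[2pt]
N^{-1/\kappa}\,e^{B\ell_N/\kappa}\,\ell_N^{(d_*-3)/2},&\kappa>1.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:upper}
For every model in $\mathcal H(B,\kappa)$ and all $N\ge2$, $T\ge1$,
\begin{equation}\label{eq:upper}
W_1(\out,p^a)\le
C\Bigl(\rho_N+T^{-1}+\mathbf 1_{\{\kappa\ge1\}}\sqrt{\ell_N\rho_N/T}\Bigr)+\sur.
\end{equation}
The constant depends only on $d$, $m$, $B$, $\kappa$, $\gamma$, $\Sigma^f$, and
$\max_j|\mu_j|$.
\end{theorem}

\begin{corollary}\label{cor:delta}
If $B_y<\infty$, then for every $0<\delta\le1$ with $\delta\kappa_h<1$,
\[
W_1(\out,p^a)\le C_\delta N^{-\delta}+CT^{-1}+\sur.
\]
\end{corollary}

This is Theorem~3 of \citet{ni} with $\delta$ in place of $\delta/(1+\delta)$
and without its two hypotheses on the flow. If those hypotheses are assumed,
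the proof does not need $h$ to be Lipschitz. The gain arises because the
sampling fluctuations average out over the Euler steps, so that only the SNIS
bias accumulates. The next theorem shows that every factor in
Eq.~\ref{eq:rate} is needed.

\begin{theorem}\label{thm:lower}
Fix $d,m\ge1$ and $B,\kappa>0$. Let $\gamma=0$, $\mu_j=0$, $\Sigma^f=I$, and
$p^f=\widetilde p^f$, so that $\sur=0$. There are $c,C,N_0>0$ with the
following properties.
\begin{enumerate}
\item[(a)] Let $\sigma=\sqrt{d_*}/B$ and $R=\sigma^2I$. Let
\[
h_i(x)=\bigl|\arctan(\sigma\sqrt\kappa\,x_i)\bigr|,\quad y_i=1\quad(i\le d_*),
\qquad h_i=y_i=0\quad(i>d_*),
\]
with one-sided derivatives at the kinks. Then $B_y=B$, $\kappa_h=\kappa$, and
\[
W_1(\out,p^a)\ge c\rho_N\qquad\text{for }N\ge N_0,\ T\ge C/\rho_N.
\]
\item[(b)] If $h\equiv y$, then $W_1(\out,p^a)\ge(1-N^{-1})/(6T)$ for all
$N,T\ge1$.
\end{enumerate}
Consequently, for all $N\ge N_0$ and $T\ge1$,
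\begin{equation}\label{eq:lower}
\sup_{\mathcal H(B,\kappa)}W_1(\out,p^a)\ge c\,(\rho_N+T^{-1}).
\end{equation}
\end{theorem}

Thus the worst-case error that remains as $T\to\infty$ has exact order
$\rho_N$. The optimal exponent is $\min\{1,1/\kappa\}$, and for $\kappa\ge1$ a
bound of order $N^{-1/\kappa}+T^{-1}$ is false. Equations~\ref{eq:upper}
and~\ref{eq:lower} agree up to constants, jointly in $N$ and $T$, unless
$\kappa\ge1$ and $\ell_N^{-1}<T\rho_N<\ell_N$. In that window they differ by a
factor of at most $C(\log N)^{1/4}$.

The loss for $\kappa\ge1$ is caused by the tails of the proposal. A defensive
mixture in the sense of \citet{hesterberg} removes it.

\begin{proposition}\label{prop:defensive}
In Eq.~\ref{eq:update}, sample from $(Q+\Pi)/2$ and use the weights
$g=p(y\mid x)/(1+p_{\mathrm{lin}}/\Pi[p_{\mathrm{lin}}])$. If $B_y<\infty$,
the resulting law is within $C(N^{-1}+T^{-1})+\sur$ of $p^a$ in $W_1$, whatever
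the value of $\kappa_h$.
\end{proposition}

We now return to the unmodified update and allow $B_y=\infty$.

\begin{theorem}\label{thm:unbounded}
The following bounds hold for all $T\ge1$, with constants independent of $N$
and $T$.
\begin{enumerate}
\item[(a)] If $h$ is affine, then for every $N\ge1$,
\[
W_1(\out,p^a)\le CT^{-1}+\sur.
\]
Moreover, $\widehat p^a_{1,T}=\widetilde p^a$.
\item[(b)] Suppose $R$ is diagonal and each $h_i$ is the absolute value of an
affine function, with a one-sided derivative at its kink. Then for $N\ge2$,
\[
W_1(\out,p^a)\le C(N^{-1}+T^{-1})+\sur.
\]
\item[(c)] For every Lipschitz $h$ there is $\beta>0$, depending on the model,
such that for $N\ge2$,
\[
W_1(\out,p^a)\le C(N^{-\beta}+T^{-1})+\sur.
\]
\end{enumerate}
\end{theorem}

Part~(a) removes the term $N^{-1/2}$ from the affine bound of \citet{ni}, and
Theorem~\ref{thm:lower}(b) shows that it is optimal for each $N\ge2$. Exactness
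for $N=1$ is the marginal-preserving property of stochastic deblending
\citep{heitz}; the new point is the bound uniform in $N$. Parts~(b) and~(c)
need no accumulated-SNIS assumption, and part~(c) does not use a global
Lipschitz constant for the velocity.

\section{Consequences for the Benchmark Problems}

We apply the results to the observation models of \citet{ni}. No new numerical
experiments are reported.

\paragraph{Double-Well.}
The operator $h(x)=|x-0.4|$ is neither bounded nor affine, so Theorem~3 of
\citet{ni} does not cover it. Theorem~\ref{thm:unbounded}(b) gives
computational error $O(N^{-1}+T^{-1})$ at every noise level.

\paragraph{Lorenz--96 and Kolmogorov flow.}
These problems use arctangent and absolute-arctangent observations, which fall
under Theorem~\ref{thm:upper}. Theorem~\ref{thm:lower} shows that the
absolute-arctangent family contains a worst case. Reaching computational error
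$\epsilon$ over $\mathcal H(B,\kappa)$ takes
$NT=\epsilon^{-1-\max\{1,\kappa\}+o(1)}$ proposals per particle, whereas the
earlier bound gives $\epsilon^{-2-\max\{1,\kappa\}+o(1)}$. Precise observations
make $\kappa$ large, and Proposition~\ref{prop:defensive} then lowers the count
to $O(\epsilon^{-2})$. These statements are asymptotic and do not assess the
accuracy at the small values of $N$ used in those experiments.

\section{Conclusion}

For bounded observations, the worst-case sampling error of FREESIA has exact
order $\rho_N$, with a transition at $\kappa=1$. The discretization error is
first order for every Lipschitz observation operator, and affine observations
contribute no sampling term. As in the theorem being improved, the results
concern one cycle of the full-evidence update, the constants depend on the
dimension, and $\sur$ remains. We have not determined the best exponent in
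Theorem~\ref{thm:unbounded}(c), or whether the cross term in
Eq.~\ref{eq:upper} is needed.

\begin{thebibliography}{99}\small
\bibitem[Agapiou et al.(2017)]{agapiou}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart.
Importance sampling: Intrinsic dimension and computational cost.
\emph{Statistical Science}, 32, 2017.
\bibitem[Bao et al.(2024)]{bao}
F.~Bao, Z.~Zhang, and G.~Zhang. An ensemble score filter for tracking
high-dimensional nonlinear dynamical systems.
\emph{Computer Methods in Applied Mechanics and Engineering}, 432, 2024.
\bibitem[Brigati and Pedrotti(2024)]{brigati}
G.~Brigati and F.~Pedrotti. Heat flow, log-concavity, and Lipschitz transport
maps. arXiv:2404.15205, 2024.
\bibitem[Dalalyan and Karagulyan(2019)]{dalalyan}
A.~S. Dalalyan and A.~Karagulyan. User-friendly guarantees for the Langevin
Monte Carlo with inaccurate gradient.
\emph{Stochastic Processes and their Applications}, 129, 2019.
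\bibitem[Deligiannidis et al.(2024)]{deligiannidis}
G.~Deligiannidis, P.~E. Jacob, E.~M. Khribch, and G.~Wang. On importance
sampling and independent Metropolis--Hastings with an unbounded weight
function. arXiv:2411.09514, 2024; revised 2026.
\bibitem[Ding et al.(2023)]{ding}
Z.~Ding et al. Sampling via F\"ollmer flow. arXiv:2311.03660, 2023.
\bibitem[Evensen(2003)]{evensen}
G.~Evensen. The ensemble Kalman filter: Theoretical formulation and practical
implementation. \emph{Ocean Dynamics}, 53, 2003.
\bibitem[Heitz et al.(2023)]{heitz}
E.~Heitz, L.~Belcour, and T.~Chambon. Iterative $\alpha$-(de)blending: A
minimalist deterministic diffusion model. In \emph{SIGGRAPH}, 2023.
\bibitem[Hesterberg(1995)]{hesterberg}
T.~Hesterberg. Weighted average importance sampling and defensive mixture
distributions. \emph{Technometrics}, 37, 1995.
\bibitem[Huang et al.(2021)]{huang}
J.~Huang et al. Schr\"odinger--F\"ollmer sampler: Sampling without ergodicity.
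arXiv:2106.10880, 2021.
\bibitem[Li et al.(2024)]{li}
G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen. A sharp convergence theory for the
probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.
\bibitem[Li et al.(2026)]{encf}
Z.~Li, Y.~Zhao, and M.~Li. Ensemble controlled-flow filtering for implicit data
assimilation. arXiv:2607.12975, 2026.
\bibitem[Lipman et al.(2023)]{lipman}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le. Flow matching for
generative modeling. In \emph{ICLR}, 2023.
\bibitem[Ni et al.(2026)]{ni}
S.~Ni, Y.~Zhang, H.~Qi, X.~Guan, and L.~Ju. FREESIA: Covariance-aware posterior
transport for expressive and scalable data assimilation. arXiv:2609.25085, 2026.
\bibitem[Skare et al.(2003)]{skare}
{\O}.~Skare, E.~B{\o}lviken, and L.~Holden. Improved sampling-importance
resampling and reduced bias importance sampling.
\emph{Scandinavian Journal of Statistics}, 30, 2003.
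\bibitem[Snyder et al.(2008)]{snyder}
C.~Snyder, T.~Bengtsson, P.~Bickel, and J.~Anderson. Obstacles to
high-dimensional particle filtering. \emph{Monthly Weather Review}, 136, 2008.
\bibitem[St\'ephanovitch(2026)]{stephanovitch}
A.~St\'ephanovitch. Lipschitz regularity in flow matching and diffusion models:
Sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.
\bibitem[Transue et al.(2025)]{transue}
T.~Transue et al. Flow matching for efficient and scalable data assimilation.
Preprint, 2025.
\bibitem[von Bahr and Esseen(1965)]{vbe}
B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a
sum of random variables, $1\le r\le2$.
\emph{Annals of Mathematical Statistics}, 36, 1965.
\bibitem[Wang and Zhang(2026)]{wang}
X.~Wang and X.~Zhang. Total variation error bounds for Schr\"odinger--F\"ollmer
samplers. arXiv:2611.12447, 2026.
\bibitem[Zhang et al.(2026)]{aecsf}
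Y.~Zhang, S.~Ni, X.~Zhang, X.~Guan, and L.~Ju. AECSF: Adaptive ensemble
conditional score filtering for high-dimensional nonlinear data assimilation.
arXiv:2609.32411, 2026.
\end{thebibliography}

\appendix
\section{Theoretical Derivations and Proofs}

The update commutes with the substitutions $x\mapsto(\Sigma^f)^{-1/2}x$ and
$(y,h)\mapsto R^{-1/2}(y,h)$. They preserve $B_y$, $\kappa_h$, and the classes
in Theorem~\ref{thm:unbounded}, and they change $W_1$ by a bounded factor. We
therefore take $\Sigma^f=I$ and $R=I$. By the triangle inequality, it suffices
to bound the distance to $\pi:=\widetilde p^a$.

We write $\Phi=\frac12|y-h|^2$, $\jb z=1+|z|$, $\ell=\ell_N$, and $\phi$ for the
standard Gaussian density. The symbols $\|\cdot\|$ and $\|\cdot\|_p$ denote
operator and $L^p$ norms. Positive constants $c,C$ may change from line to line
and never depend on $N,T,t,z$.

Fix $(t,z)$ and write the endpoint as $x=\mu_{t,j}+\sqrt{a_t}\,\zeta$. Under
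$\Pi$, the vector $\zeta$ is standard Gaussian and independent of $j$. With
$b_j=y-h(\mu_{t,j})$ and $K_j=\sqrt{a_t}\,H(\mu_{t,j})$,
\begin{gather}
\frac{dP}{d\Pi}=\frac{e^{-\Phi(x)}}{\mathcal Z_P},\qquad
\frac{dQ}{d\Pi}=\frac{e^{-|b_j-K_j\zeta|^2/2}}{\mathcal Z_Q},\qquad
\mathcal Z_P,\mathcal Z_Q\le1,\label{eq:densities}\\
\|K_j\|^2\le\kappa_h\frac{(1-t)^2}{D_t}\le\frac{\kappa_h}{1+c_\gamma t^2},\label{eq:K}\\
u=\frac{(1-t)\mu_j+[(1+c_\gamma)t-1]z}{D_t}+\sqrt{\frac{c_\gamma}{D_t}}\,\zeta,
\qquad \frac{c_\gamma}{2}\le D_t\le1.\label{eq:u}
\end{gather}
Finally, put $w=dP/dQ$, $\bar u=u-v_t(z)$, and
\[
\Bias_t(z)=\E\,\widehat v_t(z)-v_t(z),\qquad
\MSE_t(z)=\E|\widehat v_t(z)-v_t(z)|^2.
\]

\subsection{Regularity of the posterior velocity}

Part~(ii) of the next lemma is an elementary, dimension-dependent relative of
the estimates of \citet{brigati} and \citet{stephanovitch}.

\begin{lemma}\label{lem:reg}
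The functions $p_t(z)$ and $v_t(z)$ are smooth on $[0,1)\times\R^d$ and satisfy
$\partial_tp_t+\dv(p_tv_t)=0$.
\begin{enumerate}
\item[(i)] For every Lipschitz $h$,
\begin{gather*}
|v_t|+|\nabla\log p_t|\le C\jb z,\qquad
\|\nabla v_t\|\le C\jb z^2,\qquad |\partial_tv_t|\le C\jb z^3,\\
\|\nabla^2v_t\|+\|\partial_t\nabla v_t\|\le C(1-t)^{-2}\jb z^4.
\end{gather*}
\item[(ii)] If $B_y<\infty$, or $h$ is as in Theorem~\ref{thm:unbounded}(b),
then $\|\nabla v_t\|\le L$ for a constant $L$, and
$\|\nabla^2v_t\|\le C/(1-t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to an additive constant,
\begin{equation}\label{eq:logpi}
\log\pi(x)=-\frac{|x|^2}{2c_\gamma}
+\log\sum_je^{(\mu_j\cdot x-|\mu_j|^2/2)/c_\gamma}-\Phi(x).
\end{equation}
The middle term is Lipschitz with constant $\max_j|\mu_j|/c_\gamma$. Hence
$\log\pi$ is locally Lipschitz, $|\nabla\log\pi(x)|\le C\jb x$ almost
everywhere, and $e^{-C\jb x^2}\le\pi(x)\le Ce^{-|x|^2/4}$.

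Let $U=Z_1-Z_0$. In this proof, expectations and covariances are conditional on
$Z_t=z$. The conditional density of $Z_1$ is proportional to
$\pi(x)\exp(-|z-tx|^2/(2(1-t)^2))$. This gives smoothness, and differentiation
in $z$ gives
\begin{equation}\label{eq:tweedie}
(1-t)\nabla v_t=t\Cov(U)-I.
\end{equation}

The pair $(Z_t,U)$ has density
$\mathsf p(t,z,u)=\phi(z-tu)\,\pi(z+(1-t)u)$. Since
$|u|^2\le2|z-tu|^2+2|z+(1-t)u|^2$, we have $\mathsf p\le Ce^{-|u|^2/8}$.
Integration over $|u|\le1$ gives $p_t(z)\ge e^{-C\jb z^2}$. Therefore
$\E e^{|U|^2/16}\le e^{C\jb z^2}$, and so $\|U\|_p\le C_p\jb z$ for every finite
$p$. For almost every $u$,
\[
G:=\nabla_z\log\mathsf p=-(z-tu)+\nabla\log\pi(z+(1-t)u),\qquad
\partial_t\log\mathsf p=-u\cdot G,
\]
and $|G|\le C(\jb z+|u|)$. The difference quotients of $\mathsf p$ in $(t,z)$
are locally dominated by a multiple of $\jb u^2e^{-|u|^2/8}$, so we may
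differentiate once under the integral. This yields the continuity equation,
the identity $\nabla\log p_t=\E G$, and, for every polynomial $F$,
\begin{equation}\label{eq:cov}
\nabla_z\E F(U)=\Cov(F(U),G),\qquad
\partial_t\E F(U)=-\Cov(F(U),U\cdot G).
\end{equation}
Linear $F$ gives the first line of (i). Quadratic $F$ and
Eq.~\ref{eq:tweedie} give the second.

In the cases of (ii), $\Phi$ is the sum of a nonnegative quadratic form and a
Lipschitz function. Thus $\log\pi=-\frac12x^\top\Lambda x+\psi(x)$ with
$\Lambda\succeq I$ and $\psi$ Lipschitz. The conditional law of $U$ is a
Gaussian with precision $t^2I+(1-t)^2\Lambda\succeq I/2$ and some mean $u_0$,
reweighted by $e^{\psi(z+(1-t)u)}$. After normalization, the reweighting factor
is at most $Ce^{C|u-u_0|}$. Hence every moment of $\bar U=U-\E U$ is bounded
uniformly in $(t,z)$. The same holds for $G-\E G$, because $G$ is an affine
function of $u$ with bounded slope plus a bounded function. By
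Eq.~\ref{eq:cov}, both $\nabla v_t=\Cov(U,G)$ and
$\nabla_z\Cov(U)=\Cov(\bar U\bar U^\top,G)$ are bounded.
Equation~\ref{eq:tweedie} then bounds $\nabla^2v_t$.
\end{proof}

By (i), the ODE $\dot X_t=v_t(X_t)$, $X_0=Z_0$, has a unique solution, which
extends continuously to $t=1$ and satisfies $\jb{X_t}\le C\jb{Z_0}$. By the
continuity equation, $p_t(X_t)\det\nabla X_t$ is constant in $t$. Hence
$X_t\sim p_t$ for $t<1$, and $X_1\sim\pi$ by continuity.

\subsection{Flow-discretization error}

Let $E_n(z)=z+\Delta v_{t_n}(z)$ and $E_{k,n}=E_{n-1}\circ\cdots\circ E_k$. The
Euler iterates with exact velocity are $\bar Z_n=E_{0,n}(Z_0)$. Away from $t=1$
we compare densities along trajectories, as in \citet{li}. Near $t=1$ we use a
coupling.

\begin{lemma}\label{lem:euler}
For every Lipschitz $h$, $W_1(\mathcal L(\bar Z_T),\pi)\le C/T$.
\end{lemma}

\begin{proof}
Linear growth of $v$ gives $\jb{E_{k,n}(z)}\le C\jb z$. In particular, both laws
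have bounded first moments, so we may assume that $T$ is large. Then also
$\jb{E_{k,n}(z)}\ge c\jb z$. Moreover, each $E_n$ is surjective, by Brouwer's
theorem applied to $z\mapsto x-\Delta v_{t_n}(z)$ on a large ball. Let
$\theta\in(0,1/2)$ and choose $k$ with $1-2\theta\le t_k\le1-\theta$.

\emph{The interval $[t_k,1]$.}
The exact path and the Euler path started at $X_{t_k}$ stay in a ball of radius
$C\jb{Z_0}$. On this ball $v_t$ is $C\jb{Z_0}^2$-Lipschitz, and
$|\ddot X_t|\le C\jb{Z_0}^3$. The discrete Gr\"onwall inequality gives
\[
|E_{k,T}(X_{t_k})-X_1|\le C\Delta\jb{Z_0}^3e^{C\theta\jb{Z_0}^2},
\]
with $C$ independent of $\theta$. Fix $\theta$ so small that the right side is
integrable. Then
\begin{equation}\label{eq:late}
\E|E_{k,T}(X_{t_k})-X_1|\le C\Delta.
\end{equation}

\emph{The interval $[0,t_k]$.}
Let $\Omega=\{z:\jb z<T^{1/8}\}$. Euler paths from $\Omega$ stay in a ball on
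which $\Delta\|\nabla v_t\|\le CT^{-3/4}\le1/2$. On that ball each $E_n$ is
injective with positive Jacobian determinant, so the same holds for $E_{0,k}$
on $\Omega$. Fix $z\in\Omega$ and put $z_n=E_{0,n}(z)$. For
$0\le\tau\le\Delta$, put $z(\tau)=z_n+\tau v_{t_n}(z_n)$ and $t=t_n+\tau$. For
$n<k$, the continuity equation and Lemma~\ref{lem:reg}(i) give
\begin{align*}
\frac{d}{d\tau}\log p_t(z(\tau))
&=-\dv v_t(z(\tau))+\nabla\log p_t(z(\tau))\cdot\bigl(v_{t_n}(z_n)-v_t(z(\tau))\bigr)\\
&=-\dv v_{t_n}(z_n)+O(\Delta\jb z^5).
\end{align*}
Also $\log\det\nabla E_n(z_n)=\Delta\dv v_{t_n}(z_n)+O(\Delta^2\jb z^4)$.
Integrate in $\tau$ and sum over $n<k$. The divergence terms cancel, and since
$\Delta\jb z^5\le1$,
\[
p_{t_k}(E_{0,k}(z))\det\nabla E_{0,k}(z)=\phi(z)\bigl(1+O(\Delta\jb z^5)\bigr),
\qquad z\in\Omega.
\]
Surjectivity and the lower growth bound show that $E_{0,k}(\Omega)$ contains
$\{x:\jb x<cT^{1/8}\}$. All moments of $\phi$ and $p_{t_k}$ are bounded.
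Changing variables on $\Omega$ and bounding the two tails, we obtain
\begin{equation}\label{eq:early}
|\E F(\bar Z_k)-\E F(X_{t_k})|\le C\Delta
\qquad\text{for all measurable $F$ with }|F(x)|\le\jb x.
\end{equation}
If $f$ is $1$-Lipschitz and $f(0)=0$, then $|f(E_{k,T}(x))|\le C\jb x$.
Equations~\ref{eq:late} and~\ref{eq:early} therefore give
$|\E f(\bar Z_T)-\E f(X_1)|\le C\Delta$, and Kantorovich--Rubinstein duality
proves the lemma.
\end{proof}

\subsection{SNIS bias and its propagation}

We first separate bias from fluctuation, as is customary for stochastic-gradient
samplers \citep{dalalyan}.

\begin{lemma}\label{lem:prop}
Condition on $Z_0$ and let $A\in(0,\infty]$. Suppose that, for each $k<T$, on
the set $\{z:|z-\bar Z_k|\le A\}$ the velocity $v_{t_k}$ is $L$-Lipschitz,
$|\Bias_{t_k}|\le\alpha_k$, and $\MSE_{t_k}\le\nu_k$. Then for all $n\le T$,
\[
\bigl\|\min\{A,|\widehat Z_n-\bar Z_n|\}\bigr\|_2
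\le e^L\Bigl[\Delta\sum_{k<n}\alpha_k+\Delta\Bigl(\sum_{k<n}\nu_k\Bigr)^{1/2}\Bigr].
\]
\end{lemma}

\begin{proof}
Let $e_n$ be the process $\widehat Z_n-\bar Z_n$, stopped when its norm first
exceeds $A$. Then $\min\{A,|\widehat Z_n-\bar Z_n|\}\le|e_n|$. Before stopping,
the increment of $e_n$ is
\[
\Delta\bigl[v_{t_n}(\widehat Z_n)-v_{t_n}(\bar Z_n)+\Bias_{t_n}(\widehat Z_n)+\xi_n\bigr],
\]
where $\xi_n$ has conditional mean zero and conditional second moment at most
$\nu_n$. By orthogonality,
\[
\|e_{n+1}\|_2^2\le\bigl((1+L\Delta)\|e_n\|_2+\Delta\alpha_n\bigr)^2+\Delta^2\nu_n.
\]
For $a,b,c\ge0$ we have $\sqrt{(a+b)^2+c^2}\le a+\sqrt{b^2+c^2}$. Induction now
gives the claim with $(1+L\Delta)^n\le e^L$ as the prefactor.
\end{proof}

The next lemma starts from the usual leave-one-out representation of SNIS; see,
for example, \citet{skare}. Its two-sided form lets us use it in both
Theorems~\ref{thm:upper} and~\ref{thm:lower}. It holds for any proposal $Q$.

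\begin{lemma}\label{lem:snis}
Suppose $w\ge w_*>0$ and $N\ge2$. Let $S$ be the sum of $N-1$ independent copies
of $w$ under $Q$, and define $\chi(a)=\E\bigl[Na/(S(S+a))\bigr]$ for $a>0$. Then
\begin{gather*}
\Bias_t(z)=-P[\bar u\,\chi(w)],\qquad
\tfrac12\min\{1,a/N\}\le\chi(a)\le4w_*^{-2}\min\{1,a/N\},\\
\MSE_t(z)\le4w_*^{-2}P\bigl[|\bar u|^2\min\{1,w/N\}\bigr].
\end{gather*}
Moreover, with $C$ depending only on $w_*$,
\begin{equation}\label{eq:chi}
|N\chi(a)-a|\le Ca\Bigl(\min\{1,a/N\}+\sqrt{Q[w^2]/N}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
By exchangeability, $\Bias_t(z)=P\bigl[\bar u\,\E_S[N/(S+w)]\bigr]$. Subtracting
$P[\bar u]\,\E[N/S]=0$ gives the identity. The upper bound on $\chi$ follows
from $S\ge Nw_*/2$ and $w_*\le1$. The function $S\mapsto1/(S(S+a))$ is convex
and decreasing, and $\E S\le N$. Jensen's inequality thus gives
$\chi(a)\ge a/(N+a)$, which implies the lower bound. Equation~\ref{eq:chi}
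follows by taking expectations in
\[
\Bigl|\frac{N^2}{S(S+a)}-1\Bigr|
\le\frac{N^2}{S^2}\,\frac a{S+a}+\Bigl|\frac{N^2}{S^2}-1\Bigr|
\le C\min\{1,a/N\}+C|S/N-1|.
\]

For the mean-square error, write $\widehat v_t-v_t=V_>+V_\le$, where the two
parts collect the samples with $w_s>N$ and with $w_s\le N$ in the numerator.
The common denominator $\sum_sw_s$ is at least $Nw_*$. By convexity,
\[
\E|V_>|^2\le\frac1{Nw_*}\sum_s\E\bigl[w_s|\bar u_s|^2\mathbf 1_{w_s>N}\bigr]
=w_*^{-1}P\bigl[|\bar u|^2\mathbf 1_{w>N}\bigr].
\]
By independence and $P[\bar u]=0$,
\[
w_*^2\,\E|V_\le|^2
\le P\bigl[|\bar u|^2(w/N)\mathbf 1_{w\le N}\bigr]+\bigl|P[\bar u\mathbf 1_{w>N}]\bigr|^2
\le P\bigl[|\bar u|^2\min\{1,w/N\}\bigr].
\]
Now use $|V_>+V_\le|^2\le2|V_>|^2+2|V_\le|^2$.
\end{proof}

\subsection{A truncated Gaussian integral}

Put $q_0=(d_*-1)/2$ and
\[
\Psi(r)=e^{-(r-B)^2/(2\kappa)},\qquad
\Theta(r)=\min\{1,e^{r^2/2}/N\},\qquad
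\mathcal J_q=\int_1^\infty r^q\,\Psi(r)\Theta(r)\,dr.
\]

\begin{lemma}\label{lem:gauss}
The following estimates hold, with constants depending only on $d,m,B,\kappa$,
the exponents, and the neighborhood in (ii).
\begin{enumerate}
\item[(i)] Let $q\ge0$. If $\kappa<1$, then $\mathcal J_q\le C/N$. If
$\kappa\ge1$, then $\mathcal J_q\asymp\ell^{q-q_0}\rho_N$, and for large $N$ the
integral over $[\ell/2,\ell]$ alone has this order.
\item[(ii)] Let $e\in\R^{d_*}$ be a unit vector, $k^2\in[\kappa/2,\kappa]$, and
$\Xi\sim\mathcal N(Be,k^2I)$. For $r\ge1$, the density of $|\Xi|$ is
$\asymp r^{q_0}e^{-(r-B)^2/(2k^2)}$. This remains true on the event that
$\Xi/|\Xi|$ lies in a fixed neighborhood of $e$.
\item[(iii)] If $|b|\le B$, $K\in\R^{m\times d}$,
$\|K\|^2\le\kappa/(1+c_\gamma t^2)$, $\zeta\sim\mathcal N(0,I_d)$, and
$p\in\{1,2\}$, then
\[
\E\bigl[\jb\zeta^p\,\Theta(|b-K\zeta|)\bigr]
\le\frac CN+C\int_1^\infty r^{p+q_0}\Psi(r)\Theta(r)\,
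e^{-c_\gamma t^2(r-B)^2/(2\kappa)}\,dr.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\kappa<1$, then $r^q\Psi(r)e^{r^2/2}$ is integrable. Let $\kappa\ge1$;
it suffices to consider large $N$. We have
$\Psi(\ell)\asymp N^{-1/\kappa}e^{B\ell/\kappa}$. On $[\ell,\infty)$ we have
$\Theta=1$, and the Gaussian tail integral is $\asymp\ell^{q-1}\Psi(\ell)$. On
$[1,\ell]$,
\[
\Psi(r)\Theta(r)=\Psi(\ell)\exp\Bigl(-(\ell-r)
\Bigl[\Bigl(1-\frac1\kappa\Bigr)\frac{\ell+r}2+\frac B\kappa\Bigr]\Bigr).
\]
The bracket equals $B$ if $\kappa=1$ and is $\asymp\ell$ if $\kappa>1$. Hence
the integrals over $[1,\ell]$ and over $[\ell/2,\ell]$ are both
$\asymp\ell^q\Psi(\ell)$ in the first case and $\asymp\ell^{q-1}\Psi(\ell)$ in
the second.

(ii) In polar coordinates, the density equals
\[
c_{d_*}k^{-d_*}r^{d_*-1}e^{-(r-B)^2/(2k^2)}
\int_{\mathbb S^{d_*-1}}e^{-rB|\omega-e|^2/(2k^2)}\,d\omega.
\]
The integral over the sphere, or over any fixed neighborhood of $e$, is
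$\asymp r^{-(d_*-1)/2}$. For $d_*=1$ it is a sum over two points and the same
conclusion holds.

(iii) Let $k^2=\kappa/(1+c_\gamma t^2)$. Choose a $d_*$-dimensional subspace $V$
containing the row space of $K$, and a unit vector $e\in V$ such that
$K^\top b$ is a multiple of $e$. With $\zeta_V$ the projection of $\zeta$ on $V$,
\[
|b-K\zeta|^2\le B^2+2kB|e\cdot\zeta_V|+k^2|\zeta_V|^2=\max\{r_+^2,r_-^2\},
\qquad r_\pm:=|k\zeta_V\pm Be|.
\]
Also $\jb\zeta\le C\jb{r_\pm}\jb{\zeta-\zeta_V}$, and $\zeta-\zeta_V$ is
independent of $r_\pm$. The expectation is thus at most
$C\,\E[\jb{r_+}^p\Theta(r_+)]$. The event $r_+\le1$ contributes at most $C/N$,
and (ii) bounds the rest.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper}, Corollary~\ref{cor:delta}, and
Proposition~\ref{prop:defensive}}

Since $0\le\Phi\le B^2/2$, we have $dP/d\Pi\asymp1$. Jensen's inequality gives
$\mathcal Z_Q\ge e^{-(B^2+d\kappa)/2}$. The term containing $z$ in
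Eq.~\ref{eq:u} cancels in $\bar u$. Hence, uniformly in $(t,z)$,
\begin{equation}\label{eq:weights}
\frac{dP}{d\Pi}\asymp1,\qquad
w\asymp e^{|b_j-K_j\zeta|^2/2}\ge1,\qquad
|\bar u|\le C\jb\zeta.
\end{equation}
By Lemma~\ref{lem:snis} and Eq.~\ref{eq:K}, the right side of
Lemma~\ref{lem:gauss}(iii) bounds $\sup_z|\Bias_t(z)|$ when $p=1$ and
$\sup_z\MSE_t(z)$ when $p=2$, up to constants.

We sum over time before integrating in $r$. Comparison of a decreasing function
with its integral gives, for $r\ge1$,
\[
\Delta\sum_{n<T}e^{-c_\gamma t_n^2(r-B)^2/(2\kappa)}
\le\Delta+\min\Bigl\{1,\frac C{|r-B|}\Bigr\}\le\Delta+\frac Cr.
\]
Each $\mathcal J_q$ is bounded in $N$, and $N^{-1}\le C\rho_N$. Thus
Lemma~\ref{lem:gauss}(i) yields
\begin{align}
\Delta\sum_{n<T}\sup_z|\Bias_{t_n}(z)|
&\le C(N^{-1}+\mathcal J_{q_0}+\Delta)\le C(\rho_N+\Delta),\notag\\
\Delta\sum_{n<T}\sup_z\MSE_{t_n}(z)
&\le C(N^{-1}+\mathcal J_{q_0+1}+\Delta)\le C(\ell_*\rho_N+\Delta),\label{eq:mse}
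\end{align}
where $\ell_*=1$ if $\kappa<1$ and $\ell_*=\ell$ otherwise.
Lemma~\ref{lem:reg}(ii) and Lemma~\ref{lem:prop} with $A=\infty$ now give
\begin{equation}\label{eq:strong}
\max_{n\le T}\|\widehat Z_n-\bar Z_n\|_2
\le C\bigl(\rho_N+\Delta+\sqrt{\ell_*\rho_N\Delta}\bigr).
\end{equation}
If $\ell_*=1$, the last term is at most $\rho_N+\Delta$. Adding
Lemma~\ref{lem:euler} proves Theorem~\ref{thm:upper}. The constants are uniform
over the class, because $\Phi$ is bounded by $B^2/2$ and is
$B\sqrt{\kappa/c_\gamma}$-Lipschitz. Lipschitz continuity of $h$ was used only
to obtain $L$ and Lemma~\ref{lem:euler}, and both also follow from the flow
hypotheses of \citet{ni}.

For Corollary~\ref{cor:delta}, choose positive $B\ge B_y$ and
$\kappa\ge\kappa_h$ with $\delta\kappa<1$. Then
$\ell_*\rho_N\le C_\delta N^{-\delta}$ and
$\sqrt{\ell_*\rho_N\Delta}\le\ell_*\rho_N+\Delta$.

For Proposition~\ref{prop:defensive}, the density of $(Q+\Pi)/2$ relative to
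$\Pi$ lies between $1/2$ and $1/\mathcal Z_Q$. The importance weight is
therefore bounded above and below, and Lemma~\ref{lem:snis} bounds both the
bias and the mean-square error by $C/N$. Lemmas~\ref{lem:prop}
and~\ref{lem:euler} finish the proof for $N\ge2$. For $N=1$ the mean-square
error is bounded, which suffices. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Equation~\ref{eq:lower} follows by using (a) when $T\ge C/\rho_N$ and (b)
otherwise.

\paragraph{Part (b).}
Here $Q=P=\Pi$ and $c_\gamma=1$. By Eq.~\ref{eq:u},
\[
\widehat Z_{n+1}=\lambda_n\widehat Z_n+\Delta(ND_{t_n})^{-1/2}\zeta_n,\qquad
\lambda_n=1+\Delta\frac{2t_n-1}{D_{t_n}},
\]
with independent standard Gaussians $\zeta_n$. A direct calculation gives
$D_{t_{n+1}}=\lambda_n^2D_{t_n}+\Delta^2/D_{t_n}$. Hence
$\widehat Z_n\sim\mathcal N(0,(D_{t_n}-e_n)I)$, where
\[
e_0=0,\qquad e_{n+1}=\lambda_n^2e_n+\Delta^2(1-N^{-1})/D_{t_n}.
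\]
We have $D_t\le1$, and $\lambda_n\ge1$ when $t_n\ge1/2$. At least $T/2$ indices
$n<T$ satisfy $t_{n+1}\ge1/2$, so $e_T\ge(1-N^{-1})/(2T)$. Let $\zeta$ be a
scalar standard Gaussian. The test function $|x_1|$ gives
$W_1\ge\E|\zeta|\,(1-\sqrt{1-e_T})\ge e_T/3$.

\paragraph{Part (a): reduction to the bias.}
The identities $B_y=B$ and $\kappa_h=\kappa$ follow from $0\le|\arctan|<2$ and
$\sup\arctan'=1$. After normalizing $R$, the first $d_*$ observations are
\[
y_i=y_0:=B/\sqrt{d_*},\qquad h_i(x)=\varphi(|x_i|),\qquad
\varphi(x)=y_0\arctan(\sqrt\kappa\,x/y_0).
\]
The mixture components coincide, so we drop the label $j$. Subscripts on
$b,K,\zeta,\bar u,z$ now denote coordinates, and a superscript $1$ denotes the
first coordinate of other vectors. The bridge mean is $tz/D_t$, with
$1/2\le D_t\le1$ and $a_t=1-t^2/D_t$. The measures $\pi$, $P$, and $Q$ are
products. In particular, the first coordinate of $v_t(z)$ is an odd function of
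$z_1$ alone. In this proof $E_n$ and $E_{k,n}$ denote the corresponding scalar
Euler maps. All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in
$T\ge1/\rho_N$ and in $n$.

By Lemma~\ref{lem:reg}(ii) and the chain rule, for large $N$ the maps $E_{n,T}$
are odd and satisfy
\[
c\le E_{n,T}'\le C,\qquad
|E_{n,T}''|\le C\Delta\sum_{k<T}(1-t_k)^{-1}\le C\log T.
\]
Let $\eta\in(0,1]$ be a constant to be chosen. Take a smooth even function $f$
with $\mathbf 1_{[\eta,2\eta]}\le f'\le\mathbf 1_{[\eta/2,3\eta]}$ on
$[0,\infty)$. Define
\[
F_n=f\circ E_{n,T},\qquad
Y_n=E_{n,T}(\widehat Z_n^1),\qquad
\omega_n=F_{n+1}'\bigl(E_n(\widehat Z_n^1)\bigr).
\]
Since $F_n=F_{n+1}\circ E_n$,
\[
f(\widehat Z_T^1)-f(\bar Z_T^1)
=\sum_{n<T}\bigl[F_{n+1}(\widehat Z_{n+1}^1)-F_{n+1}(E_n(\widehat Z_n^1))\bigr].
\]
Expand each term to first order. By Eq.~\ref{eq:mse}, the expected remainders
sum to at most $C_\eta\Delta(\ell\rho_N+\Delta)\log T$. This is $o(\rho_N)$,
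because $T\ge1/\rho_N$ grows at least like a power of $N$. The first-order term
with $n=0$ has mean zero, since $\Bias_0$ does not depend on $z$ and $\omega_0$
is an odd function of $Z_0^1$. Thus
\begin{equation}\label{eq:weak}
\E f(\widehat Z_T^1)-\E f(\bar Z_T^1)=\mathcal S+o(\rho_N),\qquad
\mathcal S:=\Delta\sum_{n=1}^{T-1}\E\bigl[\omega_n\Bias^1_{t_n}(\widehat Z_n)\bigr].
\end{equation}
We will show that $\mathcal S\ge c\rho_N$ for a suitable $\eta$ and all large
$N$. Since $f$ is $1$-Lipschitz, Eq.~\ref{eq:weak} and Lemma~\ref{lem:euler}
then give $W_1(\out,\pi)\ge c\rho_N-C/T$, which proves (a).

We record the properties of $\omega_n$ that are needed. It equals $f'(Y_n)$
times a factor in $[c,C]$. So it vanishes unless $0<|\widehat Z_n^1|\le C_1\eta$,
for a constant $C_1$, and when nonzero it has the sign of $\widehat Z_n^1$. By
Eq.~\ref{eq:strong} and Lemma~\ref{lem:euler}, the law of $Y_n$ is within $o(1)$
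in $W_1$ of the first marginal of $\pi$. That marginal has a positive continuous
density. Hence, with $c,C$ independent of $\eta$,
\begin{equation}\label{eq:omega}
\Pr(\eta\le Y_n\le2\eta)\ge c\eta-o(1),\qquad
c\eta-o(1)\le\E|\omega_n|\le C\eta+o(1).
\end{equation}
For $t>0$ and $z_1\ne0$, reflecting the first coordinate changes the sign of
$\Bias_t^1(z)$. It therefore remains to bound $\Bias^1_t(z)$ from below for
\begin{equation}\label{eq:region}
0<t<1,\qquad 0<z_1\le C_1\eta.
\end{equation}
In this region,
\begin{equation}\label{eq:bK}
b_1=y_0-\varphi(tz_1/D_t),\qquad K_{11}=\sqrt{a_t}\,\varphi'(tz_1/D_t)>0.
\end{equation}

\paragraph{Part (a): the case $\kappa<1$.}
Choose $\alpha\in(0,1]$ with $(1+\alpha)\kappa<1$. By Eq.~\ref{eq:weights},
both $Q[w^2]=P[w]$ and $P[|\bar u|w^{1+\alpha}]$ are bounded uniformly in
$(t,z)$. Equation~\ref{eq:chi} and $\min\{1,w/N\}\le(w/N)^\alpha$ give,
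uniformly in $(t,z)$,
\[
N\Bias^1_t(z)=-P[\bar u_1w]+o(1)
=\Gamma(t,z_1)\prod_{i\ge2}Q_i[w_i^2]+o(1).
\]
Here $P_i,Q_i$ are the coordinate marginals, $w_i=dP_i/dQ_i$, and
$\Gamma(t,z_1)=-P_1[\bar u_1w_1]$. The product lies in $[1,C]$.

Substitute Eq.~\ref{eq:bK} and $\bar u_1=D_t^{-1/2}(\zeta_1-P[\zeta_1])$ into
the definition of $\Gamma$. By dominated convergence, the resulting formula is
continuous on $[0,1]\times[0,C_1]$. At $z_1=0$, the law of $\zeta_1$ under
$P_1$ is symmetric. With $k=\sqrt{\kappa a_t}$, the value $\Gamma(t,0)$ is
therefore a positive multiple of
\[
\int_0^\infty\zeta\,e^{-(y_0-\varphi(\sqrt{a_t}\zeta))^2}
\Bigl[e^{(y_0+k\zeta)^2/2}-e^{(y_0-k\zeta)^2/2}\Bigr]\phi(\zeta)\,d\zeta.
\]
This is positive for $t<1$ and zero for $t=1$. By uniform continuity, there is
$c_0>0$ with the following property. For each $\epsilon>0$, if $\eta$ is small
enough, then in the region of Eq.~\ref{eq:region} we have $\Gamma\ge-\epsilon$
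everywhere and $\Gamma\ge c_0$ for $t\le1/2$. Equation~\ref{eq:omega} gives
\[
N\mathcal S\ge(c-C\epsilon)\eta-o(1),
\]
with $c,C$ independent of $\epsilon$ and $\eta$. Choosing $\epsilon$ small and
then $\eta$ proves $\mathcal S\ge c/N$ for large $N$.

\paragraph{Part (a): the case $\kappa\ge1$.}
Fix $\eta$ so small that $b_1\ge0$ in the region of Eq.~\ref{eq:region}. By
Lemma~\ref{lem:snis} and Eq.~\ref{eq:weights},
\begin{equation}\label{eq:split}
\Bias_t^1(z)\ge
c\,\Pi\bigl[(\bar u_1)_-\,\Theta(|b-K\zeta|)\bigr]
-C\,\Pi\bigl[(\bar u_1)_+\,\Theta(|b-K\zeta|)\bigr].
\end{equation}

We first show that the second term is negligible. If $\bar u_1>0$, then
$\zeta_1>P[\zeta_1]\ge-C$. Let $b'$ be $b$ with its first entry set to zero.
Since $b_1K_{11}\ge0$, on this event
\[
|b-K\zeta|^2-|b'-K\zeta|^2=b_1^2-2b_1K_{11}\zeta_1\le C.
\]
Moreover, $|b'|\le B':=y_0\sqrt{d_*-1/2}<B$. Apply Lemma~\ref{lem:gauss} with
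$B'$ in place of $B$. Uniformly in the region of Eq.~\ref{eq:region}, the second
term of Eq.~\ref{eq:split} is at most
\begin{equation}\label{eq:negative}
CN^{-1}+C\ell^{q_0+1}N^{-1/\kappa}e^{B'\ell/\kappa}=o(\rho_N).
\end{equation}

We next show that the first term is large at early flow times. The second
moments of $\widehat Z_n$ are bounded, by Eq.~\ref{eq:strong}. In view of
Eq.~\ref{eq:omega}, there is a constant $C_2$ such that the events
\[
\mathcal A_n=\{\eta\le Y_n\le2\eta,\ |\widehat Z_n|\le C_2\}
\]
have probability at least $c$ for large $N$. Let $(t,z)$ satisfy
Eq.~\ref{eq:region}, with $t\le1/\ell$ and $|z|\le C_2$. The bridge mean is
then $O(1/\ell)$. Since $a_t=1-O(t^2)$ and $\varphi'(x)=\sqrt\kappa+O(x^2)$, for
$i\le d_*$ we have
\[
b_i=y_0+O(\ell^{-1}),\qquad K_{ii}=\epsilon_i\sqrt\kappa+O(\ell^{-2}),
\qquad \epsilon_i\in\{\pm1\},\quad\epsilon_1=1.
\]
Define $\Xi_i=y_0-\epsilon_i\sqrt\kappa\,\zeta_i$ for $i\le d_*$. Under $\Pi$,
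$\Xi\sim\mathcal N(Be,\kappa I)$ with $e=d_*^{-1/2}(1,\ldots,1)$. Consider the
event
\[
\ell/2\le|\Xi|\le\ell,\qquad \Xi_1\ge|\Xi|/(2\sqrt{d_*}).
\]
On it, $(\bar u_1)_-\ge c\ell$ for large $N$. Also
$|b-K\zeta|\ge|\Xi|-C/\ell$, so $|b-K\zeta|^2\ge|\Xi|^2-C$ and
$\Theta(|b-K\zeta|)\ge c\,\Theta(|\Xi|)$. The allowed directions of $\Xi$ form a
neighborhood of $e$. By Lemma~\ref{lem:gauss}(i) and~(ii), the first term of
Eq.~\ref{eq:split} is at least
\begin{equation}\label{eq:positive}
c\,\ell\int_{\ell/2}^\ell r^{q_0}\Psi(r)\Theta(r)\,dr\ge c\,\ell\rho_N.
\end{equation}
We have $|\omega_n|\le C$ always and $\omega_n\ge c$ on $\mathcal A_n$.
Equations~\ref{eq:negative} and~\ref{eq:positive} therefore give
\[
\mathcal S\ge c\,\Delta\lfloor T/\ell\rfloor\,\ell\rho_N-o(\rho_N)\ge c\rho_N
\]
for large $N$. \qed

\subsection{Proof of Theorem~\ref{thm:unbounded}}

\paragraph{Affine observation operators.}
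Here $Q=P$, so $\widehat v_t(z)$ is the average of $N$ independent draws of
$U=Z_1-Z_0$ given $Z_t=z$. Let $\mathsf K_n^N$ be the Markov kernel of step $n$.
Since $Z_t+\Delta U=Z_{t+\Delta}$,
\begin{equation}\label{eq:exact}
p_{t_n}\mathsf K_n^1=p_{t_{n+1}}.
\end{equation}
This proves exactness for $N=1$.

The posterior $\pi$ is a finite Gaussian mixture with a common covariance. Given
its label, $(Z_t,U)$ is Gaussian with a covariance that does not depend on the
label, and the covariance of $Z_t$ is bounded below uniformly in $t$. Gaussian
conditioning gives
\[
\widehat v_t(z)=A_tz+\frac1N\sum_{s=1}^N(\theta_{t,J_s}+V_t\zeta_s),\qquad
\Pr(J_s=j)=\alpha_j(z).
\]
Here $A_t,V_t,\theta_{t,j}$ are bounded uniformly in $t$, the labels $J_s$ and
standard Gaussians $\zeta_s$ are independent, and $(\alpha_j)$ is the softmax
of affine functions of $z$ with bounded slopes. Thus
$|\nabla\log\alpha_j|\le C$, and $\bar\theta(z)=\sum_j\alpha_j(z)\theta_{t,j}$
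has bounded first and second derivatives. The first moment of $\widehat Z_T$ is
bounded uniformly in $N$ and $T$, so we may assume that $T$ is large.

Couple the estimators at $z$ and $z'$ by using the same Gaussians and a maximal
coupling of each label. Then
$\E|\widehat v_t(z)-\widehat v_t(z')|\le C|z-z'|$. Consequently, for any laws
$\nu,\nu'$,
\begin{equation}\label{eq:stable}
W_1(\nu\mathsf K_n^N,\nu'\mathsf K_n^N)\le(1+C\Delta)W_1(\nu,\nu').
\end{equation}

We next bound the error of one step started from $Z\sim p_t$, where $t=t_n$.
Let
\[
\xi=\frac1N\sum_s(\theta_{t,J_s}+V_t\zeta_s)-\bar\theta(Z),\qquad
x_\tau=Z+\Delta v_t(Z)+\tau\Delta\xi,\qquad0\le\tau\le1.
\]
Let $f$ be smooth with $|\nabla f|\le1$ and bounded Hessian. Since
$\E[\xi\mid Z]=0$,
\[
\E f(x_1)-\E f(x_0)=\Delta^2\int_0^1(1-\tau)\,\E\bigl[\xi^\top\nabla^2f(x_\tau)\xi\bigr]\,d\tau.
\]
We remove one derivative from $f$ by integrating by parts in $Z$, with the
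labels and Gaussians held fixed. The joint density of $Z$ and the labels is
$p_t(z)\prod_s\alpha_{j_s}(z)$. Its score in $z$ is
\[
\mathsf s=\nabla\log p_t(Z)+\sum_s\nabla\log\alpha_{J_s}(Z).
\]
Given $Z$, the summands are bounded, independent, and centered. Hence
$\|\mathsf s\|_2\le C\sqrt N$. Likewise $\|\xi\|_4\le C/\sqrt N$. The Jacobian of
$z\mapsto x_\tau$ is $\mathsf D=I+\Delta A_t+(1-\tau)\Delta\nabla\bar\theta$.
For large $T$, both $\mathsf D^{-1}$ and its derivative are bounded, as is
$\nabla_z\xi=-\nabla\bar\theta$. Therefore
\begin{align*}
\E\bigl[\xi^\top\nabla^2f(x_\tau)\xi\bigr]
&=\sum_i\E\bigl[\nabla_z\{\partial_if(x_\tau)\}\cdot\xi_i\mathsf D^{-1}\xi\bigr]\\
&=-\sum_i\E\Bigl[\partial_if(x_\tau)\bigl\{\dv_z(\xi_i\mathsf D^{-1}\xi)
+\xi_i\,\mathsf s\cdot\mathsf D^{-1}\xi\bigr\}\Bigr].
\end{align*}
There are no boundary terms, because $p_t$ has Gaussian decay. The last
expression is at most $C\,\E[|\xi|+|\xi|^2+|\xi|^2|\mathsf s|]\le C$ in absolute
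value. By mollification and duality,
$W_1(p_{t_n}\mathsf K_n^N,\mathcal L(x_0))\le C\Delta^2$ for every $N\ge1$.

The law of $x_0$ does not depend on $N$. Applying the last bound with $N$ and
with $1$, and using Eq.~\ref{eq:exact}, we get
$W_1(p_{t_n}\mathsf K_n^N,p_{t_{n+1}})\le C\Delta^2$. Summing these local errors
with Eq.~\ref{eq:stable} proves (a).

\paragraph{Moment bounds for unbounded operators.}
Let $h$ be Lipschitz and $N\ge2$. Under $Q$, given the label, $\zeta$ is
Gaussian with covariance $(I+K_j^\top K_j)^{-1}\preceq I$ and mean
$(I+K_j^\top K_j)^{-1}K_j^\top b_j$, and $|b_j|\le C\jb z$. The samples can
therefore be realized with independent standard Gaussians $\zeta'_s$ so that
\begin{equation}\label{eq:proposal}
|x_s|+|u_s|\le C(\jb z+|\zeta'_s|).
\end{equation}
Since $\widehat v_t(z)$ is a convex combination of the $u_s$, the Gaussian
maximal inequality gives
\begin{equation}\label{eq:crude}
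\|\widehat v_t(z)\|_q\le C_q(\jb z+\ell),\qquad 1\le q<\infty.
\end{equation}
Minkowski's and Gr\"onwall's inequalities then give
$\|\widehat Z_T\|_4\le C\ell$. Put
$\epsilon=\|\min\{1,|\widehat Z_T-\bar Z_T|\}\|_2$. The event
$|\widehat Z_T-\bar Z_T|>1$ has probability at most $\epsilon^2$. H\"older's
inequality on this event and Lemma~\ref{lem:euler} yield
\begin{equation}\label{eq:localize}
W_1(\out,\pi)\le\epsilon+C\ell\epsilon^{3/2}+C/T.
\end{equation}
To bound $\epsilon$, write
\[
\widehat u:=\widehat v_t(z)-v_t(z)=\frac{\mathsf A}{\mathsf W},\qquad
\mathsf A=\frac1N\sum_sw_s\bar u_s,\qquad
\mathsf W=\frac1N\sum_sw_s,
\]
and note that $\E\mathsf A=0$ and $\E\mathsf W=1$.

\paragraph{Absolute-value observation operators.}
Let $h_i=|l_i|$ with $l_i$ affine. The linearization of $h_i$ at any point is
$\epsilon_il_i$ with $\epsilon_i\in\{\pm1\}$. The quadratic terms in the
likelihood ratio cancel, leaving
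\[
\log g=\sum_iy_i\bigl(|l_i(x)|-\epsilon_il_i(x)\bigr),\qquad |\log g|\le C\jb x.
\]
By Eq.~\ref{eq:proposal} and $w=g/Q[g]$, the $L^4(Q)$ norms of $w$, $1/w$, and
$w\bar u$ are at most $e^{C\jb z}$. Expanding the fourth moment of an
independent sum, and using Jensen's inequality for $1/\mathsf W$, we obtain
\[
\|\mathsf A\|_4+\|1-\mathsf W\|_4\le e^{C\jb z}N^{-1/2},\qquad
\|1/\mathsf W\|_4\le e^{C\jb z}.
\]
Since $\Bias_t(z)=\E[\mathsf A(1-\mathsf W)/\mathsf W]$, H\"older's inequality
gives $|\Bias_t(z)|+\MSE_t(z)\le e^{C\jb z}/N$. Apply Lemma~\ref{lem:prop} with
$A=1$, using Lemma~\ref{lem:reg}(ii) and $\jb{\bar Z_n}\le C\jb{Z_0}$. The
factor $e^{C\jb{Z_0}}$ is square integrable, so
$\epsilon\le C(N^{-1}+(NT)^{-1/2})$. In particular $\ell\epsilon^{1/2}\le C$.
Equation~\ref{eq:localize} and $(NT)^{-1/2}\le N^{-1}+T^{-1}$ prove (b).

\paragraph{General Lipschitz observation operators.}
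Jensen's inequality gives $\mathcal Z_P\ge e^{-\Pi[\Phi]}\ge e^{-C\jb z^2}$.
By Eq.~\ref{eq:densities},
\[
\frac{dP}{d\Pi}\le e^{C\jb z^2},\qquad w\le e^{C\jb z^2+\kappa_h|\zeta|^2}.
\]
Choose $p\in(1,2]$ with $(p-1)\kappa_h\le1/4$. Then
\[
Q[w^p(1+|\bar u|^p)]=P[w^{p-1}(1+|\bar u|^p)]\le e^{C\jb z^2}.
\]
The inequality of \citet{vbe} states that
$\E|\sum_s\xi_s|^p\le2\sum_s\E|\xi_s|^p$ for independent centered real random
variables and $1\le p\le2$. Applied to each coordinate, it gives
\[
\|\mathsf A\|_p+\|1-\mathsf W\|_p\le e^{C\jb z^2}N^{-(p-1)/p}.
\]
Now $\widehat u=\mathsf A+\widehat u(1-\mathsf W)$, so H\"older's inequality and
Eq.~\ref{eq:crude} imply $\|\widehat u\|_1\le e^{C\jb z^2}\ell N^{-(p-1)/p}$.
Using $\|\widehat u\|_2^2\le\|\widehat u\|_1^{1/2}\|\widehat u\|_3^{3/2}$ and
Eq.~\ref{eq:crude} again, we find $\beta_1>0$ such that
\[
|\Bias_t(z)|^2\le\MSE_t(z)\le e^{C\jb z^2}N^{-\beta_1}.
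\]
By Lemma~\ref{lem:reg}(i), Lemma~\ref{lem:prop} applies with $A=1$ and
$L=C\jb{Z_0}^2$. For every $\theta\in(0,1]$ it gives
\[
\E\bigl[\min\{1,|\widehat Z_T-\bar Z_T|^2\}\bigm|Z_0\bigr]
\le\min\bigl\{1,e^{C\jb{Z_0}^2}N^{-\beta_1}\bigr\}
\le e^{C\theta\jb{Z_0}^2}N^{-\theta\beta_1}.
\]
For small $\theta$ the right side is integrable, so
$\epsilon\le CN^{-\theta\beta_1/2}$. Equation~\ref{eq:localize} proves (c) with
$\beta=\theta\beta_1/2$. \qed

\end{document}
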